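# Classification with False Discovery Constraints: Tight Sample Complexity for Multiple Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Celis, Huang, Keswani and Vishnoi gave a meta-algorithm for classification under linear-fractional fairness constraints, such as the $\tau$-rule for false discovery rates, on several sensitive attributes at once. We ask how many samples this task needs. Earlier finite-sample guarantees assume that the best fair classifier accepts a sizeable mass of every group. We remove this assumption and determine the sample complexity up to constant factors, for learners that may use the attributes and may accept nobody from a group.

For VC dimension $d$, tolerance $\varepsilon$ and any fixed $\tau\in(0,1)$, the answer is $\Theta(d\,\varepsilon^{-(K+2)}\log(1/\varepsilon))$, where $K$ is an explicit function of the numbers of values of the attributes. The exponent is $m+2$ for $m$ binary attributes and $2p$ for two attributes with $p$ values each. This growth disappears under perfect fairness: for $\tau=1$ and any fixed $m\ge2$, the answer is $\Theta(d\,\varepsilon^{-3}\log(1/\varepsilon)+\varepsilon^{-4})$. The lower bounds hold even when every group is a constant fraction of the population.

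## 1 Introduction

Classifiers decide who is stopped by the police, who is sent for medical treatment and who receives a loan. In these settings it matters how often a positive decision is wrong, and whether this *false discovery rate* is similar across values of race, age or gender. A common requirement is the $\tau$-rule: for each attribute, the smallest rate must be at least $\tau$ times the largest. The choice $\tau=0.8$ is the familiar 80% rule.

Celis et al. [4] showed how to minimize prediction error under such constraints, for several non-disjoint attributes, when the distribution is known. Given only samples, they run their algorithm on an estimated distribution. Their guarantee [4, Theorem 3.4] then depends on a quantity $\kappa$, which measures the largest estimation error in the rate of any classifier on any group.

For false discovery rates, a large sample need not make $\kappa$ small. The denominator of the rate is the mass that the classifier accepts, and this can be tiny even in a large group. Later work assumes that the optimal classifier has no small denominators [5, 6], which a learner cannot check in advance. This leaves a basic question: *with no such assumption, how many samples are needed to learn a nearly optimal fair classifier?*

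We answer this question for every collection of attributes and every $\tau\in(0,1]$; see Table 1. Finitely many samples always suffice. For $\tau<1$, however, each additional binary attribute costs another factor of order $1/\varepsilon$. For $\tau=1$, the exponent never exceeds four.

| Numbers of values of the attributes | $\tau=1$ | $0<\tau<1$ |
|---|---|---|
| one attribute, any number of values | 3 | 3 |
| $(p,2)$ with $p\ge3$ | 4 | 5 |
| $(5,4,2)$ | 4 | 10 |
| $(p,p)$ | 4 | $2p$ |
| $m\ge2$ binary attributes | 4 | $m+2$ |

*Table 1: The exact exponent of $1/\varepsilon$ in the sample complexity.*

The cause is amplification through overlapping groups. Suppose that some people have a rate about $\varepsilon$ above the permitted range. Accepting a mass $\pi$ of people with a much lower rate makes room for a mass of order $\pi/\varepsilon$ of them. On another attribute, those people in turn make room for a mass of order $\pi/\varepsilon^2$ whose rate is slightly too low. A noticeable gain in accuracy can therefore depend on identifying a very rare set of people. When $\tau=1$, all groups share one rate, and the amplification cannot be repeated.

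We first reduce the problem to classifiers whose nonzero denominators are bounded below (Section 3.1). We then give learning algorithms (Sections 3.2 and 3.3) and prove matching lower bounds (Section 4).

### 1.1 Related Work

The closest works are those of Celis, Huang, Keswani and Vishnoi [5] and Celis, Mehrotra and Vishnoi [6], on linear-fractional constraints with corrupted attributes. For false discovery rates, they assume that the optimal classifier $f^\star$ satisfies $\Pr[f^\star=1,Y=0,G]\ge\lambda$ for every group $G$. Their guarantees degenerate as $\lambda\to0$, and [6] shows that the assumption is necessary under adversarial corruption. We borrow their idea of bounding empirical masses from below. On clean samples, our results identify the scale below which small denominators stop adding to the cost.

Jiang and Dobriban [9] treat several linear-fractional constraints and also keep the denominators away from zero. Optimal classifiers under predictive parity for one attribute are characterized in [2, 3, 16].

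For linear metrics, such as the statistical and false positive rates, the denominators do not depend on the classifier. If each group–label pair has constant probability, uniform convergence gives $O(d/\varepsilon^2)$ samples; see [1, 15] for algorithms. Work on subgroup fairness and multicalibration avoids small denominators by weighting violations by mass or by exempting small sets [8, 10, 13]. The constraint of [4] does neither. Than [14] studies statistical obstacles for ratios of group risks that tend to zero, whereas all rates in the constructions of Section 4 stay bounded away from zero.

Our tools are relative VC bounds [11], conformal decompositions [12] as used in proximity arguments for linear programs [7], and the methods of Fano and Le Cam. To the best of our knowledge, neither the assumption-free upper bounds nor the growth of the exponent was known.

## 2 Background and Notation

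Let $\Im$ be a distribution of triples $(X,Z,Y)$, with features $X\in\mathcal X$, label $Y\in\{0,1\}$ and sensitive attributes
$$Z=(Z_1,\dots,Z_m)\in\mathcal Z:=[p_1]\times\dots\times[p_m],\qquad p_1\ge\dots\ge p_m\ge2.$$
A *group* of attribute $j$ is an event $\{Z_j=a\}$, and a *cell* is an element of $\mathcal Z$. There are $P:=\sum_jp_j$ groups and $n:=\prod_jp_j$ cells.

A classifier is a function $f:\mathcal X\times\mathcal Z\to[0,1]$ giving the probability of accepting, i.e., of predicting 1. Its prediction error is
$$\mathrm{err}(f)=\Pr[Y=1]-\mathrm{gain}(f),\qquad \mathrm{gain}(f):=\mathbb E[(2Y-1)f].$$

**Definition 2.1 (False discovery rate and fairness).** Let $D_G(f):=\mathbb E[f\,\mathrm I_G]$. We say that $f$ *serves* $G$ if $D_G(f)>0$. In that case the *rate* of $G$ is
$$q_G(f):=\mathbb E[(1-Y)f\,\mathrm I_G]\,/\,D_G(f).$$
The classifier $f$ is *$(\tau,\varepsilon)$-fair* if $q_G(f)\ge\tau\,q_{G'}(f)-\varepsilon$ for all served groups $G,G'$ of the same attribute.

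Minimizing the error over $(\tau,0)$-fair classifiers is the program $\rho$-Fair of [4], in its form for multiple attributes. The additive violation $\varepsilon$ is the one allowed there.

**Definition 2.2 (Sample complexity).** Let $\mathcal H$ be a class of $\{0,1\}$-valued classifiers. A classifier $g$ is *successful* for $\Im$ if

1. $g$ is $(\tau,\varepsilon)$-fair;
2. $\mathrm{err}(g)\le\mathrm{err}(f)+\varepsilon$ for every $(\tau,0)$-fair $f$ in the convex hull $\mathrm{conv}(\mathcal H)$.

Let $N_\tau(d,\varepsilon)$ be the least $N$ with the following property. Every class of VC dimension at most $d$ has a learner that, for every $\Im$, outputs a successful classifier from $N$ independent samples with probability at least $2/3$.

**Remark 2.3.** The output may use $Z$, as in the second model of [4], and need not lie in $\mathrm{conv}(\mathcal H)$. An unserved group imposes no constraint, which agrees with the linearized constraints of [4, Section 4.5]. If the output cannot use $Z$, or must serve every group, then no finite sample size suffices (Appendix B).

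The exponent is governed by the following parameter.

**Definition 2.4 (Chain length).** Let
$$R:=\sum_{j=2}^m(p_j-1),\qquad S:=R+p_1-1,\qquad K:=\min\{S,\,2R+1\}.$$

Unless stated otherwise, $p_1,\dots,p_m$ and $\tau$ are fixed. Implied constants depend only on them, and $\varepsilon$ is sufficiently small in terms of them. Hats denote empirical quantities. We make the usual measurability assumptions on $\mathcal H$.

## 3 Theoretical Results

In this section, we state the main results and prove the upper bounds. The lower bounds are deferred to Section 4.

**Theorem 3.1 (Sample complexity of the $\tau$-rule).** For $0<\tau<1$ and all $d\ge1$,
$$N_\tau(d,\varepsilon)=\Theta\!\left(\frac{d\log(1/\varepsilon)}{\varepsilon^{K+2}}\right).$$

**Theorem 3.2 (Sample complexity of perfect fairness).** For all $d\ge1$,
$$N_1(d,\varepsilon)=\begin{cases}\Theta\big(d\,\varepsilon^{-3}\log(1/\varepsilon)\big)&\text{if }m=1,\\[2pt] \Theta\big(d\,\varepsilon^{-3}\log(1/\varepsilon)+\varepsilon^{-4}\big)&\text{if }m\ge2.\end{cases}$$

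Both lower bounds hold on distributions with $\Pr[G,Y=y]=\Omega(1)$ for all groups $G$ and labels $y$. Relaxing the rule can make learning harder because it enlarges the set of classifiers with which the learner must compete.

The dependence on the number of attributes is exponential even when $\varepsilon$ is held fixed.

**Theorem 3.3 (Binary attributes at a fixed tolerance).** For each $\tau\in(0,1)$ there is $c_\tau>0$, independent of $m$, such that for $m$ binary attributes and all $\varepsilon\le c_\tau$,
$$N_\tau(1,\varepsilon)\ge(c_\tau/\varepsilon)^{m+2}.$$

### 3.1 Reduction to Classifiers with Large Denominators

We would like to stop serving the groups whose denominators are too small to estimate. The difficulty is that doing so changes the rates of the groups that overlap them.

**Definition 3.4 (Trimming).** An *$(\varepsilon,\lambda)$-trimming* of $f$ is a classifier $g(x,z)=w_zf(x,z)$, with $w\in[0,1]^{\mathcal Z}$, such that

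1. $\mathbb E[f-g]\le\varepsilon$;
2. $g$ is $(\tau,\varepsilon)$-fair;
3. $D_G(g)\ge\lambda$ for every group $G$ served by $g$.

**Theorem 3.5 (Reduction to large denominators).** For every $\tau\in(0,1]$, each $(\tau,0)$-fair classifier $f$ has an $(\varepsilon,\lambda)$-trimming with $\lambda=\frac12\left(\frac{\varepsilon}{2P}\right)^K$.

*Proof.* Let $r:=\varepsilon/(2P)$, and call $D_G(f)$ the mass of $G$. If $\mathbb E[f]<P\cdot r$, take $w=0$. Otherwise, choose a group of largest mass in each attribute and call it *major*. Each major group has mass at least $r$. Call the other $S$ groups *minor*.

Give a group *level* $0$ if its mass is at least $r$, level $k\in[K-1]$ if its mass lies in $[r^{k+1},r^k)$, and level $K$ if its mass is below $r^K$. For a level $k$ chosen below, we *close* all groups of level greater than $k$. That is, we set $w=0$ on their union and $w=1$ elsewhere. Then $\mathbb E[f-g]\le Sr^{k+1}\le\varepsilon/2$.

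It suffices to show that each attribute satisfies one of two conditions.

- **(i)** All its minor groups are closed. Then it has a single served group, whose denominator is $\mathbb E[g]\ge(P-S)r\ge r$.
- **(ii)** Each of its unclosed groups has mass at least $r^K$ and loses at most a fraction $Sr\le\varepsilon/2$ of it. Then these denominators remain at least $r^K/2$. Each rate moves by at most $\varepsilon/2$, so the rule is violated by at most $\varepsilon$.

Consider an attribute with no minor group at level $k$. If $k=0$, it satisfies (i). If $k\ge1$, its unclosed groups have mass at least $r^k$ and lose at most $Sr^{k+1}$, so it satisfies (ii).

If $K=S$, one of the $S+1$ levels contains no minor group. We take it as $k$, and the proof is complete.

Otherwise $K=2R+1$. Attributes $2,\dots,m$ have $R$ minor groups in total. Hence one of the $R+1$ pairs of levels $\{0,1\},\{2,3\},\dots,\{2R,2R+1\}$ contains none of them. Let this pair be $\{k,k+1\}$. The argument above covers attributes $2,\dots,m$, and their closed groups have mass below $r^{k+2}$. An unclosed group of attribute 1 has mass at least $r^{k+1}\ge r^K$. It is disjoint from the closed groups of attribute 1, so it loses at most $Sr^{k+2}$. Thus attribute 1 satisfies (ii). ∎

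### 3.2 Algorithm for $\rho$-Fair

The learner searches over reweighted classifiers whose rates it can estimate.

> **Algorithm 1: Learning by trimming**
>
> **Input:** A sample, a set $\mathcal C$ of classifiers, and parameters $\tau,\varepsilon,\lambda\in(0,1]$.
>
> **Output:** A classifier $g$.
>
> 1. Consider all $g=wf$, with $f\in\mathcal C$ and $w\in[0,1]^{\mathcal Z}$, such that for each group $G$ either $w$ vanishes on $G$ or $\widehat D_G(g)\ge\lambda/2$.
> 2. Keep those that are $(\tau,3\varepsilon/4)$-fair on the sample. These include $g=0$.
> 3. Return one whose empirical error is within $\varepsilon/8$ of the infimum.

**Analyzing Algorithm 1.** Call a sample *$(\zeta,\nu)$-accurate* for $\mathcal C$ if, for all $f\in\mathcal C$, cells $z$ and labels $y$, the function $F=f\cdot\mathrm I[Z=z,Y=y]$ satisfies
$$|\widehat{\mathbb E}F-\mathbb EF|\le\zeta\,(\mathbb EF+\nu).\tag{1}$$

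We use the following theorem of Li, Long and Srinivasan [11]. For a class of indicator functions $F$ of VC dimension at most $d$, and $\zeta,\nu,\beta\in(0,1/2)$, inequality (1) holds for the whole class with probability $1-\beta$, given
$$O\big(\zeta^{-2}\nu^{-1}(d\log(1/\nu)+\log(1/\beta))\big)$$
samples.

Inequality (1) is preserved by convex combinations. By a union bound over $(z,y)$, a sample of size $O(d\,\zeta^{-2}\nu^{-1}\log(1/\nu))$ is therefore accurate for $\mathrm{conv}(\mathcal H)$ with probability $5/6$. For a single classifier, $O(\zeta^{-2}\nu^{-1})$ samples suffice by Bernstein's inequality.

**Lemma 3.6 (Guarantee for Algorithm 1).** Suppose the sample is $(\varepsilon/80,\lambda/(2n))$-accurate for $\mathcal C$. Then the output $g$ is $(\tau,\varepsilon)$-fair. Moreover, $\mathrm{err}(g)\le\mathrm{err}(f)+3\varepsilon/4$ for every $f\in\mathcal C$ that has an $(\varepsilon/2,\lambda)$-trimming.

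*Proof.* Let $\zeta=\varepsilon/80$, and sum (1) with weights $w_z$. For every classifier $wf$, the numerator and denominator of $q_G$ are estimated within $\zeta(D_G+\lambda)$, and the gain is estimated within $2\zeta$. If $\widehat D_G\ge\lambda/2$, it follows that $D_G\ge\lambda/4$ and
$$|\widehat q_G-q_G|\le\frac{2\zeta(D_G+\lambda)}{D_G}\le10\zeta=\frac\varepsilon8.$$
This applies to every group served by the output, so the output is $(\tau,\varepsilon)$-fair.

Now let $g'=wf$ be an $(\varepsilon/2,\lambda)$-trimming. We may set $w=0$ on its unserved groups, since this changes $g'$ only on a null set. Its served groups have $\widehat D_G\ge(1-2\zeta)\lambda\ge\lambda/2$. Hence $g'$ passes Line 1, and by the display it passes Line 2. Therefore
$$\mathrm{err}(g)\le\mathrm{err}(g')+\varepsilon/8+4\zeta\le\mathrm{err}(f)+3\varepsilon/4.\qquad∎$$

*Proof (of the upper bound in Theorem 3.1).* Run Algorithm 1 with $\mathcal C=\mathrm{conv}(\mathcal H)$ and $\lambda=\frac12(\varepsilon/(4P))^K$. By Theorem 3.5 and Lemma 3.6, it succeeds with $O(d\,\varepsilon^{-2}\lambda^{-1}\log(1/\lambda))$ samples. ∎

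The same proof gives the upper bound in Theorem 3.2 for $m=1$, where $K=1$.

### 3.3 Algorithm for Perfect Fairness

For $\tau=1$ there is a better way to trim. For a classifier $f$ and $t\in[0,1]$, define the mass and the *excess* of a cell $z$ by
$$\mu_z:=\mathbb E[f\,\mathrm I[Z=z]],\qquad s_z:=\mathbb E[(1-Y-t)f\,\mathrm I[Z=z]].$$
Note that $|s_z|\le\mu_z$. Let $A$ be the $P\times n$ incidence matrix of groups and cells, and let $\Delta$ be its largest subdeterminant in absolute value.

If $f$ is $(1,0)$-fair, then every served group has the overall false discovery rate of $f$. Taking this rate as $t$ gives $As=0$. We need an approximate form of this identity.

**Definition 3.7 (Balanced classifier).** A classifier is *$\xi$-balanced* if there are $t\in[0,1]$ and $u\in\ker A$ such that $|s_z-u_z|\le\xi(\mu_z+\xi)$ for all $z$.

**Theorem 3.8 (Reduction to large denominators for $\tau=1$).** Let $\tau=1$ and $\xi=\varepsilon/(4n\sqrt\Delta)$. Every $\xi$-balanced classifier has an $(\varepsilon,\xi^2/2)$-trimming.

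*Proof.* Choose $\tilde s$ with $|\tilde s_z-s_z|\le\xi\mu_z$ and $|\tilde s_z-u_z|\le\xi^2$ for all $z$. Then $|\tilde s_z|\le2\mu_z$.

By the conformal decomposition theorem [12], $u$ is a sum of at most $n$ nonzero vectors $u^i\in\ker A$ of minimal support, such that each nonzero entry $u^i_z$ has the sign of $u_z$. Let $a_i$ be the smallest absolute value of a nonzero entry of $u^i$. By Cramer's rule, $\|u^i\|_\infty\le\Delta a_i$. Define
$$u':=\sum_{i:\,a_i\ge2\xi^2}\Big(1-\frac{\xi^2}{a_i}\Big)u^i\ \in\ \ker A.$$
Then $\|u-u'\|_\infty\le2n\Delta\xi^2$. If $u'_z\ne0$, it has the sign of $u_z$, and $\xi^2\le|u'_z|\le|u_z|-\xi^2$. Consequently, for every $z$, the number $u'_z$ lies between $0$ and $\tilde s_z$, and $|\tilde s_z-u'_z|\le3n\Delta\xi^2$.

We define $w$ in three cases.

1. If $|\tilde s_z|>\varepsilon\mu_z/4$, set $w_z=u'_z/\tilde s_z$. The mass removed is at most $(4/\varepsilon)|\tilde s_z-u'_z|\le12n\Delta\xi^2/\varepsilon$. If $w_z>0$, then $w_z\mu_z\ge|u'_z|/2\ge\xi^2/2$.
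2. Otherwise, if $\mu_z\ge\xi^2/2$, set $w_z=1$.
3. Otherwise, set $w_z=0$. This removes less than $\xi^2/2$. Here $|\tilde s_z|<\xi^2$, so $u'_z=0$.

The total mass removed is at most $12n^2\Delta\xi^2/\varepsilon\le\varepsilon$. Every cell with positive remaining mass has mass at least $\xi^2/2$.

In all three cases $|w_z\tilde s_z-u'_z|\le\varepsilon w_z\mu_z/4$, and hence $|w_zs_z-u'_z|\le\varepsilon w_z\mu_z/2$. Summing over the cells of a served group $G$ and using $Au'=0$, we obtain $|q_G(wf)-t|\le\varepsilon/2$. So $wf$ is $(1,\varepsilon)$-fair. ∎

*Proof (of the upper bound in Theorem 3.2).* The learner first finds a balanced classifier and then trims it using fresh data. Let $\xi=\varepsilon/(8n\sqrt\Delta)$ and $\zeta=\xi/4$.

With probability $5/6$, a first sample of size $O(d\,\varepsilon^{-3}\log(1/\varepsilon))$ is $(\zeta,\zeta/2)$-accurate for $\mathrm{conv}(\mathcal H)$. Then, for all $f\in\mathrm{conv}(\mathcal H)$ and all $t$, both $\mu_z$ and $s_z$ are estimated within $\zeta(\mu_z+\zeta)$, and the gain is estimated within $2\zeta$. In particular,
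$$\tfrac12(\mu_z+\zeta)\le\widehat\mu_z+\zeta\le\tfrac32(\mu_z+\zeta).$$
Every $(1,0)$-fair $f$ is therefore $2\zeta$-balanced on the sample, with $u=s$. Conversely, if $f$ is $2\zeta$-balanced on the sample, then
$$|s_z-u_z|\le\zeta(\mu_z+\zeta)+2\zeta(\widehat\mu_z+2\zeta)\le4\zeta\mu_z+6\zeta^2,$$
so $f$ is $\xi$-balanced under $\Im$.

Among the members of $\mathrm{conv}(\mathcal H)$ that are $2\zeta$-balanced on the sample, choose $f_1$ with empirical error within $\zeta$ of the infimum. If there is none, there is no fair competitor, and we output $0$. Otherwise the error of $f_1$ exceeds that of any fair competitor by at most $5\zeta\le\varepsilon/4$.

By Theorem 3.8, $f_1$ has an $(\varepsilon/2,\xi^2/2)$-trimming. Run Algorithm 1 with $\mathcal C=\{f_1\}$ and $\lambda=\xi^2/2$ on $O(\varepsilon^{-4})$ fresh samples. By Lemma 3.6, the output is successful with overall probability at least $2/3$. ∎

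**Remark 3.9.** For $m=2$, the matrix $A$ is the incidence matrix of a bipartite graph, so $\Delta=1$. The sample size above is then polynomial in $p_1$ and $p_2$ as well. Thus two $p$-valued attributes need at most $\mathrm{poly}(p)\cdot d\,\varepsilon^{-4}$ samples under perfect fairness, while the 80% rule has exponent $2p$.

## 4 Details of Section 3: Lower Bounds

We construct the hard distributions for $\tau<1$ (Section 4.1), characterize their successful classifiers (Section 4.2), and bound the information in a sample (Section 4.3). Section 4.4 treats $\tau=1$.

### 4.1 Construction for Theorem 3.1

Call $B_j:=\{Z_j=p_j\}$ the *default* group of attribute $j$. There are $S$ non-default groups. The following lemma arranges $K$ of them in a chain. Its proof is in Appendix A.

**Lemma 4.1 (Chain of groups).** There are distinct non-default groups $G_1,\dots,G_K$, in which every attribute occurs, such that

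1. consecutive groups belong to different attributes;
2. $G_1$ belongs to attribute 1, and attribute 1 occurs only at odd positions;
3. at most one attribute, called *mixed*, occurs at both odd and even positions, and its even positions precede its odd positions.

We assign *target* rates to these groups and to the default groups. Each default group has target $t:=\tau/4$. The target of $G_k$ is
$$v_k:=\begin{cases}1/4&\text{if $k$ is odd,}\\ t&\text{if $k$ is even and $G_k$ belongs to the mixed attribute,}\\ \tau t&\text{otherwise.}\end{cases}$$
Each attribute thus has a low and a high target, with ratio $\tau$. The group $G_k$ has the high target when $k$ is odd and the low target when $k$ is even. Let $\sigma_k:=(-1)^{k+1}$, and set
$$b:=\frac{24}{1-\tau},\qquad\phi:=\tfrac12(4b)^{1-K},\qquad\Lambda:=\frac b\phi\ge48,\qquad\delta:=\frac{100\varepsilon}\tau,\qquad\delta_k:=\Lambda^{K+1-k}\delta,$$
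$$\pi_K:=12\varepsilon,\qquad\pi_{k-1}:=b\,\delta_k\pi_k\quad(2\le k\le K),\qquad L:=\lfloor1/(16\pi_1)\rfloor.$$
Then $\pi_k=\Theta(\varepsilon^{K+1-k})$ and $\sum_k\pi_k\le13\varepsilon$.

For $\theta\in[L]^d$, the distribution $\Im_\theta$ consists of the atoms below, each with its own feature value. The rate of an atom is the conditional probability of $Y=0$ on it. Unspecified attributes take their default value, and $G_{K+1}$ imposes no condition.

| Atom | Lies in | Mass | Rate |
|---|---|---|---|
| candidate $(i,s)\in[d]\times[L]$ | $G_1\cap G_2$ | $\pi_1/d$ | $\frac14-\delta$ if $s=\theta_i$; otherwise $\frac14+\delta_1$ |
| link $k$, for $2\le k\le K$ | $G_k\cap G_{k+1}$ | $\pi_k$ | $v_k+\sigma_k\delta_k$ |
| one filler per non-default group $G$ | $G$, and also $G_1$ unless $G$ belongs to attribute 1 | $1/(16S)$ | $3/4$ |
| main atom | all default groups | the rest, at least $6/7$ | $t$ |

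We refer to the $d$ candidates $(i,\theta_i)$ together as *link 1*. The fillers and the main atom ensure that $\Pr[G,Y=y]=\Omega(1)$ for all $G$ and $y$.

Let $h_\theta$ accept exactly the main atom and links $1,\dots,K$. The class $\mathcal H=\{h_\theta:\theta\in[L]^d\}$ has VC dimension $d$.

**Lemma 4.2 (Feasibility).** The classifier $h_\theta$ is $(\tau,0)$-fair under $\Im_\theta$.

*Proof.* The served groups are the default groups and $G_1,\dots,G_K$. In a default group, $h_\theta$ accepts the main atom and at most $13\varepsilon$ further mass, so the rate is within $16\varepsilon$ of $t$. The rate of $G_1$ is $v_1-\delta$.

For $k\ge2$, the accepted part of $G_k$ consists of links $k-1$ and $k$. We have $\sigma_k(v_{k-1}-v_k)\le-(1-\tau)/4$. Hence the rate $\rho$ of link $k-1$ satisfies $\sigma_k(\rho-v_k)\le-(1-\tau)/8=-3/b$. It follows that $|q_{G_k}(h_\theta)-v_k|=O(\varepsilon)$ and
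$$\sigma_k\big(q_{G_k}(h_\theta)-v_k\big)\le\frac{\delta_k-3\delta_k}{1+b\delta_k}\le-\delta.$$

All rates are within $O(\varepsilon)$ of their targets. Since $\tau<1$, it remains to check $q_G\ge\tau q_{G'}$ when $G$ has the low target and $G'$ the high one. At least one of the two is a chain group, and every chain group is displaced in the favorable direction by at least $\delta$. Thus $q_G-\tau q_{G'}\ge\tau\delta-16\varepsilon>0$. ∎

### 4.2 Characterization of Successful Classifiers

The next lemma shows that a successful classifier must locate a constant fraction of link 1, although that link has mass only $\Theta(\varepsilon^K)$.

**Lemma 4.3 (Successful classifiers find the first link).** If $g$ is successful for $\Im_\theta$, then
$$\sum_{i}g(i,\theta_i)\ge\phi d\qquad\text{and}\qquad\sum_{i,s}g(i,s)\le2d.\tag{2}$$

*Proof.* By Lemma 4.2, $\mathrm{gain}(g)\ge\mathrm{gain}(h_\theta)-\varepsilon$. Accepting a unit of mass with rate $\rho$ gains $1-2\rho$. Let $x_0$ be the mass that $g$ accepts from the main atom, $x_k$ the mass it accepts from link $k$, and $y$ the mass it accepts from $G_1$ outside link 1. All group rates below are those of $g$.

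**Step 1: $y$ is small.** We have $\mathrm{gain}(h_\theta)\ge3/7$ and $\mathrm{gain}(g)\le x_0+1/7$, so $x_0\ge1/4$. The group $B_1$ contains only the main atom and some links, so $q_{B_1}\le t+52\varepsilon$. If $G_1$ is served, fairness gives
$$q_{G_1}\le(t+53\varepsilon)/\tau\le1/4+\delta.$$
The atoms of $G_1$ outside link 1 have rate at least $1/4+48\delta$. Hence $47\delta y\le2\delta x_1$, and in particular
$$y\le x_1/12\le\varepsilon.\tag{3}$$
This also holds if $G_1$ is not served.

**Step 2: the default groups stay near their target.** Let $U$ be the mass of the main atom and the links that $g$ rejects. Let $V$ be the mass of fillers that it accepts. The main atom and the links have rates at most $1/3$, so comparing gains gives
$$U/3+V/2\le\varepsilon+y\le2\varepsilon.$$
Thus $U\le6\varepsilon$ and $V\le4\varepsilon$. In particular $x_0\ge1/2$, and $g$ accepts at most $13\varepsilon+y+V\le18\varepsilon$ outside the main atom. Therefore
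$$x_K\ge\pi_K/2\qquad\text{and}\qquad|q_{B_j}-t|\le36\varepsilon\ \text{ for all }j.\tag{4}$$

**Step 3: each link requires the previous one.** We prove by downward induction that
$$x_k\ge\tfrac12(4b)^{k-K}\pi_k\ge\phi\pi_k.$$
The case $k=K$ is in (4). Suppose the bound holds for all indices at least $k$, where $k\ge2$. We first claim that
$$\sigma_k(q_{G_k}-v_k)\le\delta_k/2.\tag{5}$$

- If $k$ is odd, comparison with the default group gives $q_{G_k}\le(t+37\varepsilon)/\tau\le v_k+\delta$.
- If $k$ is even and its attribute is not mixed, the same comparison gives $q_{G_k}\ge\tau(t-36\varepsilon)-\varepsilon\ge v_k-\delta$.
- Otherwise, the attribute of $G_k$ contains a group $G_l$ with $l>k$ odd. All atoms of $G_l$ except link $l-1$ have rate at least $1/4$. By induction, $x_{l-1}/x_l\le\pi_{l-1}/(\phi\pi_l)=\Lambda\delta_l\le\delta_k$. Hence $q_{G_l}\ge(1-\delta_k)/4$, and fairness gives $q_{G_k}\ge v_k-\delta_k/4-\varepsilon$.

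Each case implies (5).

Now give each atom of $G_k$ with rate $\rho$ the coefficient $\sigma_k(\rho-v_k)-\delta_k/2$, which is at least $-1$. By (5), the sum of these coefficients weighted by accepted mass is at most zero. Link $k$ contributes $x_k\delta_k/2$.

Apart from links $k-1$ and $k$, every atom of $G_k$ is counted in $y$, except the filler of $G_k$ when $G_k$ belongs to attribute 1. In that case $k$ is odd and the filler has a positive coefficient. Therefore
$$x_k\delta_k/2\le x_{k-1}+y.\tag{6}$$

If $k=2$, then $y\le x_{k-1}$ by (3). If $k\ge3$, then $y\le\pi_1=O(\varepsilon^K)$ while $x_k\delta_k\ge\phi\pi_{k-1}/b=\Omega(\varepsilon^{K-1})$, so $y\le x_k\delta_k/4$. In both cases
$$x_{k-1}\ge\frac{x_k\delta_k}4=\frac1{4b}\cdot\frac{x_k}{\pi_k}\cdot\pi_{k-1},$$
which completes the induction.

We have shown that $x_1\ge\phi\pi_1$ and $x_1+y\le2\pi_1$. Each candidate has mass $\pi_1/d$, so (2) follows. ∎

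### 4.3 Proofs of Theorems 3.1 and 3.3

*Proof (of the lower bound in Theorem 3.1).* Fix a learner that succeeds with $N$ samples, and draw $\theta$ uniformly from $[L]^d$. Let $\Im_0$ be the distribution in which every candidate has rate $1/4+\delta_1$. Let $\mathbb P$ and $\mathbb Q$ be the laws of $(\theta,g)$ when the samples come from $\Im_\theta$ and from $\Im_0$, respectively. Let $E$ be the event (2). By Lemma 4.3, $\mathbb P(E)\ge2/3$.

Under $\mathbb Q$, the output $g$ is independent of $\theta$. Fix $g$ with $\sum_{i,s}g(i,s)\le2d$. Since $L^a\le1+La$ for $a\in[0,1]$,
$$\mathbb E_\theta\Big[L^{\sum_ig(i,\theta_i)}\Big]\le\prod_{i=1}^d\Big(1+\sum_sg(i,s)\Big)\le e^{2d}.$$
By Markov's inequality, $\mathbb Q(E)\le e^{2d}L^{-\phi d}$.

The distributions $\Im_\theta$ and $\Im_0$ differ only in the labels on link 1. The Kullback–Leibler divergence between Bernoulli laws with means $a$ and $a'$ is at most $(a-a')^2/(a'(1-a'))$. Hence $\mathrm{KL}(\Im_\theta\|\Im_0)\le22\pi_1\delta_1^2$. By the data processing inequality,
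$$22N\pi_1\delta_1^2\ \ge\ \mathrm{KL}(\mathbb P\|\mathbb Q)\ \ge\ \mathbb P(E)\log\frac1{\mathbb Q(E)}-\log2.\tag{7}$$
The right-hand side is at least $\frac23d(\phi\log L-2)-\log2=\Omega(d\log(1/\varepsilon))$. Since $\pi_1\delta_1^2=\Theta(\varepsilon^{K+2})$, the bound follows. ∎

*Proof (of Theorem 3.3).* For binary attributes, $K=m$ and no attribute is mixed. Use the same construction with $d=1$ and with $\delta_k:=48\delta$ for all $k$. Lemma 4.2 and inequalities (3) and (4) now hold for all $\varepsilon$ below a constant depending only on $\tau$. So does (6): it is trivial when $G_k$ is not served, and otherwise it uses only the first two cases of (5), which need no induction.

If $x_1=0$, then $y=0$ by (3), and (6) gives $x_2=\dots=x_K=0$. This contradicts (4). Hence $x_1>0$, and by (3), $\theta$ is the unique maximizer of $g(1,\cdot)$. This event has probability at most $1/L$ under $\mathbb Q$. Using it as $E$ in (7), we obtain
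$$22N\pi_1\delta_1^2\ge\tfrac23\log L-\log2\ge1.$$
The theorem follows because $\pi_1=12\varepsilon(48b\delta)^{m-1}$ and $\delta=100\varepsilon/\tau$. ∎

### 4.4 Lower Bounds in Theorem 3.2

For $\tau=1$, a lower bound persists if we add an independent uniform attribute, or split a value of an attribute uniformly at random. Indeed, a learner can simulate either change, and $(1,0)$-fair classifiers remain fair. Averaging the output over the added randomness preserves its error. It also preserves $(1,\varepsilon)$-fairness, because the rate of a merged group is a weighted average of the rates of its served parts. So it suffices to consider one or two binary attributes.

**The term $d\,\varepsilon^{-3}\log(1/\varepsilon)$.** Use Section 4.1 with one binary attribute, $K=1$, $\tau=1$, $\phi=1/2$ and $\Lambda=48$. Give link 1 the rate $1/4$ in place of $1/4-\delta$. Then both groups have rate $1/4$ under $h_\theta$. Steps 1 and 2 of Lemma 4.3 are unchanged and already give (2), so (7) yields the bound.

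**The term $\varepsilon^{-4}$.** Take two binary attributes, with $G_j=\{Z_j=1\}$ and $B_j=\{Z_j=2\}$. Let $a:=120\varepsilon^2$. For $\omega\in\{0,5\varepsilon\}$, consider the following distribution.

| Part | Cell | Mass | Rate |
|---|---|---|---|
| source | $(1,1)$ | $16a$ | $1/8+\omega$ |
| link | $(2,1)$ | $12\varepsilon$ | $1/4+10\varepsilon$ |
| two fillers | $(1,1)$ and $(1,2)$ | $1/16$ each | $3/4$ |
| main | $(2,2)$ | the rest, $\pi_0$ | $1/4-a/\pi_0$ |

The feature consists of the name of the part and an independent uniform number in $[0,1]$. A deterministic classifier can therefore accept any fraction of a part.

Let $h_\omega$ accept the main part, the link, mass $a/(1/8-\omega)$ of the source, and mass $2a$ of the filler in cell $(1,2)$. With respect to the rate $1/4$, the excess is $-a$ in cells $(1,1)$ and $(2,2)$, and $+a$ in the other two. Thus all four groups have rate $1/4$. The class $\{h_0,h_{5\varepsilon}\}$ has VC dimension 1.

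Suppose that $g$ is successful for some $\omega$. Let $U$ be the mass it rejects from the main part and the link, and let $V$ be the mass it accepts from the fillers. Comparing gains gives $U/3+V/2\le\varepsilon+O(a)\le2\varepsilon$. Hence $g$ accepts at least half of the link, and $q_{B_2}\le1/4+8\varepsilon$. By fairness, $q_{G_2}\le1/4+9\varepsilon$.

The link and the filler in $G_2$ have higher rates than this, so $g$ accepts part of the source. It follows that $G_1$ is served and
$$q_{G_1}\le q_{B_1}+\varepsilon\le1/4+11\varepsilon<3/8.$$
The source therefore makes up at least half of the accepted mass of $G_1$.

Switching $\omega$ now changes $q_{G_1}(g)$ by at least $5\varepsilon/2$ and leaves $q_{B_1}(g)$ fixed. Success requires $|q_{G_1}-q_{B_1}|\le\varepsilon$, so no classifier is successful for both values of $\omega$. The two laws of the sample must thus be at total variation distance at least $1/3$. Their divergence is $N\cdot16a\cdot O(\varepsilon^2)=O(N\varepsilon^4)$, and Pinsker's inequality gives $N=\Omega(\varepsilon^{-4})$. ∎

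## 5 Conclusion and Discussion

We determined how many samples are needed to learn under false discovery constraints on any fixed collection of sensitive attributes. Large groups do not make this task easy. Under a relaxed rule, the cost is set by the longest chain of overlapping groups along which a small correction can be amplified.

Replacing $f$ by $1-f$ and $Y$ by $1-Y$ gives the same theorems for the false omission rate. Theorem 3.2 also holds for positive and negative predictive rates, since they are the complements of these two rates. For $\tau<1$, the upper bound applies to predictive rates with the same proof, but we have not proved a matching lower bound for them.

The bounds are worst-case, and we have not optimized running times or the dependence of the constants on the attributes. It would be interesting to describe the transition between Theorems 3.1 and 3.2 when $\tau$ tends to 1 together with $\varepsilon$. Finally, a classifier can satisfy a false discovery constraint by accepting nobody from a group. Appendix B shows that a distribution-free learner needs this option. Applications that cannot permit it should add explicit lower bounds on acceptance rates, both for the output and for the classifiers it competes with.

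## Appendix A. Proof of Lemma 4.1

Choose $n_1:=\min\{p_1-1,R+1\}$ non-default groups of attribute 1, and all $n_j:=p_j-1$ non-default groups of each attribute $j\ge2$. Then $\sum_jn_j=K$, and $1\le n_j\le n_1\le\lceil K/2\rceil$ for all $j$.

List the chosen groups attribute by attribute, starting with attribute 1. Place them at positions $1,3,5,\dots$ and then at positions $2,4,6,\dots$. Attribute 1 receives position 1 and only odd positions. At most one attribute $j$ receives positions of both parities. Its odd positions are at least $2n_1+1$, and its even positions are at most $2(n_j-1)\le2n_1-2$. Hence no attribute occupies two consecutive positions, and all three properties hold. ∎

## Appendix B. Details of Remark 2.3

Let $\tau\in(0,1]$ and $\varepsilon<\tau/2$. Both examples use one binary attribute and a class of VC dimension 1.

**The output cannot use $Z$.** Let $\mathcal H=\{0,h\}$, where $h(x)=\mathrm I[x=1]$. Let $\Im$ be uniform on the two points $(x,z,y)=(1,1,1)$ and $(2,2,0)$. Then $h$ is fair and has zero error, so success requires $g(1)>0$.

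Now mix in the point $(1,2,0)$ with probability $\alpha>0$. Any $g$ that ignores $Z$ and has $g(1)>0$ has rates $0$ and $1$, so it is not $(\tau,\varepsilon)$-fair. The two laws of the sample are within total variation distance $N\alpha$. Letting $\alpha\to0$ rules out every finite $N$.

**The output must serve both groups.** Let group 1 have probability $1/2$ and label 1. Let group 2 be uniform on $L$ points, of which one unknown point has label 1 and the others have label 0. Let $\mathcal H$ consist of the $L$ possible labelings. The true labeling serves both groups and is fair.

A $(\tau,\varepsilon)$-fair classifier that serves both groups has rate at most $\varepsilon/\tau<1/2$ on group 2. So more than half of the mass it accepts there lies on the unknown point, and the classifier identifies that point. If the point is chosen uniformly and $L>N$, a learner does so with probability at most $N/(2L)+1/(L-N)$. Letting $L\to\infty$ rules out every finite $N$.
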